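# How Much Can Sample Reuse Save in Certified Defenses against Data Poisoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Aggregation (FA) improves the poisoning certificates of Deep Partition Aggregation (DPA) by letting each training sample serve $d$ of its $kd$ base classifiers. We ask how large this advantage can be when DPA may choose its own base learner, with no limit on computation. We consider two classes, Poisson sample sizes and random hashing. Suppose that FA, with any $d$ and any balanced spreading function, certifies $R$ poisons from $n$ samples with failure probability $\delta\le\min\{1/4,R/k\}$. We show that DPA achieves the same guarantee from $O\big((1+\sqrt{\ln(1/\delta)/R})\,n\big)$ samples. We also construct a task on which this factor is necessary, throughout the range $e^{-R^2}\le\delta\le1/16$. Under these assumptions, sample reuse saves only a universal constant factor when $\delta\ge e^{-R}$, and it can save a factor of order $\sqrt R$ when $\delta=e^{-R^2}$.

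## 1. Introduction

A data poisoning attack inserts or removes training samples in order to change a prediction. Aggregation defenses certify a prediction by limiting the number of votes that one sample can affect. DPA (Levine & Feizi, 2021) trains $k$ base classifiers on disjoint partitions. FA (Wang et al., 2022a) trains $kd$ base classifiers on overlapping subsets of the same average size, and its certificates improve empirically as $d$ grows.

Wang et al. compare the two defenses with a common base learner. This leaves open whether overlap can achieve something that disjoint partitions cannot. At a given vote margin, the FA certificate is at most about twice the DPA certificate. However, overlap also changes the *distribution* of the margin. FA can certify about $R$ poisons with base classifiers whose advantage over guessing is only $R/k$, provided that their noise averages out. Independent votes of that quality need about $k^2/R^2$ repetitions just to be correct. With the same base classifiers, DPA then needs about $k/R^2$ times more data, and this ratio is unbounded.

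In this work, we let DPA change its base learner and determine what remains of the gap. The setting is binary classification with Poisson sample sizes and random hashing (Section 3.1). Our contributions are the following.

- We **convert FA into DPA**. For every task and every FA ensemble with $\delta\le\min\{1/4,R/k\}$, the conversion keeps the radius $R$ and the failure probability $\delta$. It multiplies the sample size by $O(1+\sqrt{\ln(1/\delta)/R})$, uniformly in $k$, $d$ and the spreading function (Theorem 1).
- We give a **matching lower bound** for $e^{-R^2}\le\delta\le1/16$. It holds for every DPA base learner and every number of partitions. The competing FA ensemble uses a cyclic spreading function, as in Wang et al. (Theorem 2).
- Our main tool is a **self-normalized vote**. It amplifies a very weak classifier, is bounded on every dataset, and preserves the sign of the expected vote exactly (Definition 1).

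## 2. Related Work

**Aggregation defenses.** Jia et al. (2021) certify bagging, and Chen et al. (2022) compute the exact vote-based certificate of an overlapping ensemble. Rezaei et al. (2023) change the election rule, while Mohgaonkar et al. (2026) use white-box certificates of the base classifiers. These results take the base learner as given. The closest earlier work is the Lethal Dose Conjecture (Wang et al., 2022b). It would imply that DPA and FA are both optimal up to constants when they use the most data-efficient learner. Our comparison does not use this conjecture, and it identifies the dependence on the failure probability.

**Overlapping versus disjoint blocks.** For mean estimation, Minsker (2022) shows that overlapping blocks improve the asymptotic variance of median-of-means by a factor $\pi/2$. That paper also proves deviation bounds for U-statistics of growing order. Steinke & Steinke (2025) use overlapping subsets to improve private sample-and-aggregate. Their aggregation rule is not a majority vote, so Theorem 1 does not apply to it.

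**Techniques.** Our lower bound adapts the birthday argument behind the suboptimality of black-box confidence amplification in distribution testing (Diakonikolas et al., 2018). Our upper bound uses the inequality of Finner (1992) and the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Kim & Ramdas (2024) combine sample splitting with studentization to obtain Gaussian limits. We use a related combination to obtain a pointwise bound.

## 3. From Finite Aggregation to Disjoint Partitions

### 3.1 Notation and Background

**Tasks.** The classes are $\pm1$, and a test input is fixed. A *task* is a set of pairs $(P,y)$, where $P$ is a distribution on a standard Borel space of labeled samples and $y$ is the correct test label. Learning *from $n$ samples* means receiving a Poisson$(n)$ number of independent samples from $P$. We write this as $D\sim\mathrm{Poi}(nP)$.

**Base learners.** A base learner is any measurable map from a finite multiset $S$ and a seed to a vote in $\{\pm1\}$. Each base classifier has its own independent seed. We write $f(S)\in[-1,1]$ for the vote averaged over the seed.

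**FA (Wang et al., 2022a).** Let $N=kd$. A hash splits $D$ into partitions $Y_1,\dots,Y_N$. We model it as a random hash, which sends the samples to independent uniform partitions. A balanced spreading function assigns each partition to $d$ of $N$ classifiers, so that each classifier receives $d$ partitions. The prediction is the majority of the votes $v_1,\dots,v_N$. DPA is the case $d=1$.

**Certificates.** The ensemble *certifies $R$* if it predicts $y$ and still does so after arbitrary changes to the votes that depend on any $R$ or fewer partitions. Define the scaled margin
$$X=\frac yd\sum_{i=1}^N v_i\in[-k,k].$$
For every integer $R\ge1$,
$$X>2R\quad\Longrightarrow\quad\text{the ensemble certifies }R\quad\Longrightarrow\quad X\ge R.\tag{1}$$

The first implication holds because one partition changes $X$ by at most $2$. For the second, choose $R$ partitions independently and uniformly, and set all affected votes to $-y$. The new margin has mean $(X+k)(1-1/k)^R-k$, which must be nonnegative. Hence $k\ge2$ and $X\ge k((1-1/k)^{-R}-1)\ge R$.

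The certificate of Wang et al. (2022a, Theorem 2) also satisfies (1). Our proofs use only (1), so they apply to either certificate.

A defense **$(R,\delta)$-certifies** a task if, for every $(P,y)$ in the task, it certifies $R$ with probability at least $1-\delta$. The probability is over the clean data, the hash and the seeds. A certificate, once issued, is deterministic. Throughout, $\ell=\ln(1/\delta)$, and $C$ denotes universal constants.

### 3.2 Two New Base Learners

We build two learners from $f$. Neither depends on $(P,y)$.

**Definition 1 (Self-Normalized Learner).** Fix $p\in(0,1/2]$. For a finite dataset $U$, let $U_p$ keep each sample independently with probability $p$. Set
$$W(U)=\frac1p\,\mathbb E f(U_p),\qquad V(U)=\sum_{z\in U}\big(W(U)-W(U\setminus z)\big)^2.$$
Given a training set $D$, let $U$ be a uniformly random subset of $D$, and define
$$G(D)=\mathbb E_U\left[\frac{W(D\setminus U)}{\sqrt{1+W(U)^2+V(U)}}\right].$$
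The learner uses its seed to output a vote with mean $G(D)/8$.

Lemma 4 shows that $|G|\le8$, so the learner is well defined. The statistic $W$ multiplies the expected vote by $1/p$, but its range is also multiplied by $1/p$. Clipping $W$ could introduce a bias larger than the signal. In $G$, the numerator and the denominator are independent when $D$ is Poisson, so the sign of the mean is preserved.

**Definition 2 (Complete-Vote Learner).** Fix an integer $\lambda\ge1$. Split the training set at random into $2\lambda d$ slots. Average $f$ over all unions of $d$ distinct slots, and output the sign of the average, breaking ties arbitrarily.

### 3.3 Certified Robustness of the Converted Defense

**Theorem 1 (DPA Simulates FA).** *In the setting of Section 3.1, suppose that FA with parameters $k,d$, any balanced spreading function and any base learner $(R,\delta)$-certifies a task from $n$ samples. If $\delta\le\min\{1/4,R/k\}$, then DPA with a suitable base learner and number of partitions $(R,\delta)$-certifies the task from at most*
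$$C\left(1+\sqrt{\frac{\ln(1/\delta)}{R}}\right)n$$
*samples, where $C$ is a universal constant.*

Appendix A contains the proof, which we outline here. Since FA rarely fails, its expected margin stays large under moderate changes to the law of the data. This bounds the first-order influence of a partition on $f$.

When $\ell\le R$, that bound shows that the self-normalized learner has advantage $\Omega(\ell/R)$ from $2n\ell/R^2$ samples. DPA with $O(R^2/\ell)$ such classifiers certifies $R$. If $k$ is too small for this construction, the original learner already suffices.

When $\ell>R$, we use $4R$ complete-vote classifiers. Suppose that one of them erred with probability above $e^{-4\ell/R}$. We condition on its error and reveal some of its slots, which makes any $d$ of the remaining slots nearly independent. Filling the partitions of FA with copies of these slots gives a moderate change of law that destroys the margin of FA. This is a contradiction.

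## 4. Analysis and Extension

### 4.1 A Task Where Reuse Helps

**Definition 3 (Matched-Pair Task).** Training inputs $(z,b)$ are uniform on $\{1,\dots,m\}\times\{0,1\}$. The label of $(z,b)$ is $s_zy^b$, where the signs $s_1,\dots,s_m$ and $y$ are unknown. The test input is $(0,1)$, with $s_0=1$, so its label is $y$. The task contains every choice of the signs.

One may append an irrelevant continuous feature so that all samples are distinct. A learner can recover $y$ when it sees a *matched pair*, meaning $(z,0)$ and $(z,1)$ for the same $z$.

**Theorem 2 (Matching Lower Bound).** *In the setting of Section 3.1, let $e^{-R^2}\le\delta\le1/16$. Put $k=16R$, $d=\lceil\ell/R\rceil+1$ and $n=m=400k^2$.*

1. *FA with these parameters and a cyclic spreading function $(R,\delta)$-certifies the matched-pair task from $n$ samples.*
2. *If DPA, with any base learner and any number of partitions, $(R,\delta)$-certifies this task from $n'$ samples, then*
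$$n'\ge\frac n{320}\max\left\{1,\sqrt{\frac{\ln(1/\delta)}R}\right\}.$$

Appendix B contains the proof. DPA needs at least $R$ partitions, so at most a $1/R$ fraction of the matched pairs stay together on average. With suitable offsets, FA keeps about a $d/k$ fraction together, while each sample still affects only a $1/k$ fraction of the votes. The number of pairs is quadratic in the sample size, so DPA needs about $\sqrt d$ times more data to compensate.

The ensemble in Theorem 2 satisfies $\delta\le R/k$. Therefore the factor in Theorem 1 is optimal, up to a universal constant, for all $e^{-R^2}\le\delta\le1/16$.

### 4.2 Scope of the Results

**The condition $\delta\le R/k$.** This condition is used only in Lemma 1, to pass from the typical margin to the expected margin. For every pair $(R,k)$ in Table 1 of Wang et al. (2022a), it holds once $\delta\le0.04$. We do not know whether it can be removed.

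**Computation.** The new learners average $f$ over many subsets of their own partition. Theorem 1 limits the statistical benefit of overlap between voters. It does not limit the benefit for a fixed architecture or training budget.

**Cases not covered.** We do not treat hashes designed for the task or plurality votes among more than two classes. For $\delta<e^{-R^2}$, Theorem 1 still applies, but we have not shown that it is tight.

## 5. Conclusion

For two classes, Poisson data and random hashing, FA with $\delta\le R/k$ saves a worst-case factor $\Theta(1+\sqrt{\ln(1/\delta)/R})$ in sample size over the best DPA, for $e^{-R^2}\le\delta\le1/16$. When $\delta\ge e^{-R}$, no spreading degree or spreading function raises this saving above a constant. At higher confidence, cyclic spreading already attains the largest possible order of saving.

## Appendix A. Proof of Theorem 1

### A.1 Reductions

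First, **$24Rn$ samples always suffice**. Use $24R$ partitions, and let each base classifier run the whole FA defense on its own partition. The number of wrong votes has mean at most $6R$ and variance at most $24R\delta$. By Chebyshev's inequality, it reaches $11R$ with probability at most $\delta$. Otherwise the margin exceeds $2R$.

We may therefore assume that $R$ exceeds a large universal constant. By (1), we also have $R\le k$.

Fix $(P,y)$ in the task. The statistics in Definitions 1 and 2 are odd in $f$, so in the analysis we replace $f$ by $yf$ and take $y=1$. The partitions are independent with law $\pi=\mathrm{Poi}(nP/N)$. We view $f$ also as a symmetric function of $d$ partitions. For a law $Q$ of one partition, define
$$\Phi(Q)=k\,\mathbb E_{Q^d}f,\qquad r=\Phi(\pi)=\mathbb EX,$$
$$a(Y_1)=\mathbb E[f\mid Y_1]-\mathbb Ef,\qquad \sigma^2=N\,\mathbb Ea^2.$$
Here unmarked expectations refer to $\pi$. Note that $\mathbb Ea=0$ and $|a|\le2$.

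### A.2 Consequences of the FA Guarantee

**Lemma 1.** *If a law $\mu$ of $(Y_1,\dots,Y_N)$ has density $\xi$ with respect to $\pi^N$ and $\|\xi\|_4\le e^{\ell/8}$, then $\mathbb E_\mu X\ge R/2$. In particular, $r\ge R/2$.*

**Proof.** Finner's inequality states that $\mathbb E\prod_i g_i^{1/d}\le\prod_i(\mathbb Eg_i)^{1/d}$ for nonnegative functions $g_i$ of independent variables, provided that each variable enters at most $d$ of the functions. Take $g_i=e^{t(v_i-\mathbb Ev_i)}$. Hoeffding's lemma then gives $\mathbb Ee^{t(X-r)}\le e^{kt^2/2}$ for all real $t$.

It follows that $\|X-r\|_8\le C\sqrt k$. Since $\Pr[X\ge R]\ge3/4$, it also follows that $R-r\le\sqrt k$. Thus $Z=(R-X)_+$ satisfies $\|Z\|_8\le C\sqrt k$ and $\Pr[Z>0]\le\delta$. Hölder's inequality with exponents $4$, $8$ and $8/5$ gives
$$\mathbb E_\mu Z\le\delta^{-1/8}\cdot C\sqrt k\cdot\delta^{5/8}=C\sqrt{k\delta}\le C\sqrt R\le R/2.\qquad\square$$

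**Lemma 2.** *Let $Q$ have density $\varphi^2$ with respect to $\pi$, where $\varphi\ge0$. Put $h=N(1-\mathbb E\varphi)=\frac N2\mathbb E(\varphi-1)^2$. Then*
$$\big|\Phi(Q)-r-2N\,\mathbb E[a(\varphi-1)]\big|\le7h.$$

**Proof.** Let $\alpha=\mathbb E\varphi$, $\beta=1-\alpha^2$ and $\varepsilon=d(1-\alpha)=h/k$, so that $d\beta\le2\varepsilon$. Put
$$\Psi=\prod_{j\le d}\varphi(Y_j)-1,\qquad \Psi_1=\sum_{j\le d}(\varphi(Y_j)-\alpha).$$
Then $\mathbb E_{Q^d}f-\mathbb Ef=2\mathbb E[f\Psi]+\mathbb E[f\Psi^2]$. Moreover, $\mathbb E\Psi^2=2-2\alpha^d\le2\varepsilon$ and $\mathbb E[f\Psi_1]=d\,\mathbb E[a(\varphi-1)]$.

Expand $\Psi$ in the independent centered variables $\varphi(Y_j)-\alpha$, each of variance $\beta$. Orthogonality gives
$$\|\Psi-\Psi_1\|_2^2=(1-\alpha^d)^2+d\beta(1-\alpha^{d-1})^2+\Pr[\mathrm{Bin}(d,\beta)\ge2]\le\varepsilon^2+2\varepsilon^2+2\varepsilon^2.$$
Since $|f|\le1$, the total error is at most $(2\sqrt5+2)\varepsilon\le7\varepsilon$. Multiply by $k$. $\square$

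**Lemma 3.** *We have*
$$\sigma^2\le24r+144r^2/\ell.\tag{2}$$
*Moreover, whenever $N\cdot\mathrm{KL}(Q\|\pi)\le x$,*
$$\Phi(Q)\ge r/2-600(1+r/\ell)\,x.\tag{3}$$

**Proof.** For (2), assume $\sigma>0$. Let $\theta=\min\{1/8,\sqrt\ell/(4\sigma)\}$, and let $Q$ have density $\varphi^2=1-\theta a$. Since $|\theta a|\le1/4$, we have $\mathbb E(1-\theta a)^4\le1+8\theta^2\mathbb Ea^2$. The density of $Q^N$ therefore has $L^4$ norm at most $e^{2\theta^2\sigma^2}\le e^{\ell/8}$. By Lemma 1, $\Phi(Q)\ge0$.

We also have $\varphi-1=-\theta a/(1+\varphi)$ and $1\le1+\varphi\le5/2$. Lemma 2 gives
$$0\le\Phi(Q)\le r-\tfrac45\theta\sigma^2+\tfrac72\theta^2\sigma^2\le r-\tfrac13\theta\sigma^2.$$
Hence $\sigma^2\le24r$ or $\sigma\le12r/\sqrt\ell$, which proves (2).

For (3), Jensen's inequality gives $\mathrm{KL}(Q\|\pi)\ge-2\ln\mathbb E\varphi$, so $h\le x/2$. By Lemma 2, Cauchy–Schwarz and (2),
$$\Phi(Q)\ge r-2\sigma\sqrt x-\tfrac72x\ge r-10\sqrt{rx}-24r\sqrt{x/\ell}-\tfrac72x.$$
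Finally, $10\sqrt{rx}\le r/4+100x$ and $24r\sqrt{x/\ell}\le r/4+576rx/\ell$. $\square$

### A.3 The Case $\ell\le R$

**Lemma 4.** *For every $f$ with $|f|\le1$, every $p\in(0,1/2]$ and every finite $D$, we have $|G(D)|\le8$.*

**Proof.** Fix $D$ and index its samples by $j$. Let $\epsilon_j=1$ if $j\in U$, and $\epsilon_j=-1$ otherwise. The set $S=U_p$ contains each sample independently with probability $q=p/2$. Expand $f$ in the corresponding orthonormal basis:
$$f(S)=\sum_Ic_I\prod_{j\in I}\frac{\mathbb 1[j\in S]-q}{\sqrt{q(1-q)}},\qquad\sum_Ic_I^2\le1.$$
Since $\mathbb E[\mathbb 1[j\in S]-q\mid U]=q\epsilon_j$, we obtain
$$W(U)=\sum_I\widehat W_I\prod_{j\in I}\epsilon_j,\qquad \widehat W_I=\frac{c_I\rho^{|I|}}p,\qquad \rho^2=\frac q{1-q}\le\frac{2p}3\le\frac13.$$
Consequently,
$$\sum_{|I|\ge2}|I|\,\widehat W_I^2\le2\rho^4/p^2\le1.\tag{4}$$

Let $b_j(U)=\frac12\big(W(U\cup j)-W(U\setminus j)\big)$. Sample $j$ survives the thinning with probability $p$, so $|b_j|\le1$. Also, $V=4\sum_{j\in U}b_j^2$ and $\bar b_j:=\mathbb Eb_j=\widehat W_{\{j\}}$. Define
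$$s=\sum_j\bar b_j^2,\qquad A=\sum_{j\in U}\bar b_j^2,\qquad \Gamma=\sum_j(b_j-\bar b_j)^2.$$
By (4), $\mathbb E\Gamma\le1$ and $\operatorname{Var}W\le s+1$.

The variable $A$ has mean $s/2$ and variance at most $s/4$. If $s>0$, apply $(t-s)_+\le t^2/(4s)$ with $t=2s-4A$ to get $\mathbb E(s-4A)_+\le1$. This bound is trivial if $s=0$. Since $A\le V/2+2\Gamma$,
$$s+1\le1+2V+8\Gamma+(s-4A)_+.$$
Dividing by $1+V$ and taking expectations gives $\mathbb E[(s+1)/(1+V)]\le11$. By Cauchy–Schwarz,
$$|G(D)|\le1+\mathbb E\frac{|W(D\setminus U)-W(U)|}{\sqrt{1+V(U)}}\le1+\sqrt{4(s+1)\,\mathbb E\frac1{1+V}}\le1+\sqrt{44}<8.\qquad\square$$

**Lemma 5.** *Let $\nu=nP/k$ and $D\sim\mathrm{Poi}(2\nu/p)$. Then*
$$\mathbb EG(D)\ge\frac r{kp}\left(4+\frac{r^2}{k^2p^2}+\frac{2\sigma^2}{kp}\right)^{-1/2}.$$

**Proof.** The sets $U$ and $D\setminus U$ are independent with law $\mathrm{Poi}(\nu/p)$, and $\mathbb EW=r/(kp)>0$. By Jensen's inequality,
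$$\mathbb EG\ge\mathbb EW\cdot(1+\mathbb EW^2+\mathbb EV)^{-1/2}.$$
It remains to show that $\operatorname{Var}W+\mathbb EV\le3+2\sigma^2/(kp)$.

Write $\nabla_zF(S)=F(S\cup z)-F(S)$. The Fock space identity (Last & Penrose, 2011) states that a square-integrable function $F$ of a Poisson process with intensity $\nu$ satisfies
$$\mathbb EF^2=\sum_{t\ge0}\frac1{t!}\int(\mathbb E\nabla_{z_1}\cdots\nabla_{z_t}F)^2\,d\nu^t.$$
Let $w_t$ be the $t$-th term for $F=f$, so that $\sum_tw_t\le1$. By the definition of $W$,
$$\mathbb E\nabla_{z_1}\cdots\nabla_{z_t}W=p^{t-1}\,\mathbb E\nabla_{z_1}\cdots\nabla_{z_t}f.$$
The Mecke formula gives $\mathbb EV=\int\mathbb E(\nabla_zW)^2\,\nu(dz)/p$. Applying the identity to $W$ and to $\nabla_zW$ at intensity $\nu/p$, we find
$$\operatorname{Var}W+\mathbb EV=\sum_{t\ge1}(1+t)p^{t-2}w_t\le2w_1/p+3.$$
Finally, apply the identity to $a$ at intensity $\nu/d$. Since $\mathbb E\nabla_za=\mathbb E\nabla_zf$, we get $w_1\le d\,\mathbb Ea^2=\sigma^2/k$. $\square$

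We now construct the DPA defense. By Hoeffding's inequality, $K$ independent votes with mean at least $\eta$ have sum greater than $K\eta/2$, except with probability $e^{-K\eta^2/8}$. By (1), it suffices to arrange that
$$K\eta\ge4R\qquad\text{and}\qquad K\eta^2\ge8\ell.\tag{5}$$

If $k<2R^2/\ell$, keep the original learner and give each partition $n/k$ samples. Lemma 1 allows $\eta=R/(2k)$, and $K=64k$ satisfies (5). The total is $64n$ samples.

Otherwise, use Definition 1 with $p=R^2/(k\ell)\le1/2$, and give each partition $2n/(kp)=2n\ell/R^2$ samples. Since $\ell\le R\le2r$, inequality (2) yields
$$\frac r{kp}=\frac{r\ell}{R^2}\le\frac rR,\qquad\frac{\sigma^2}{kp}\le\frac{192r^2}{R^2},\qquad4\le\frac{16r^2}{R^2}.$$
Lemma 5 gives $\mathbb EG\ge\ell/(21R)$, so we may take $\eta=\ell/(168R)$. Then $K=\lceil8\cdot168^2R^2/\ell\rceil$ satisfies (5). The total is $O(n)$ samples.

### A.4 The Case $\ell>R$

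Put $\tau_0=4\ell/R$ and $L=C_0\sqrt{\tau_0}$, where $C_0$ is a large universal constant. If $2L>R$, the bound $24Rn$ from Section A.1 suffices. Otherwise, let $\lambda=\lceil Lk/R\rceil$ and $M=\lambda d$, and note that $\lambda\le2Lk/R\le k$.

Use $4R$ partitions with $2\lambda n/k$ samples each, for a total of at most $16Ln$. Run the learner of Definition 2 on each partition. Its slots $Y_1,\dots,Y_{2M}$ are independent with law $\pi$. Let $B$ be the event that its average is nonpositive.

We claim that $\Pr[B]\le e^{-\tau_0}$. Given the claim, at least $R$ votes are wrong with probability at most $2^{4R}e^{-4\ell}\le\delta$. Otherwise the margin exceeds $2R$, and the theorem follows.

Suppose instead that $\Pr[B]=e^{-\tau}$ with $\tau<\tau_0$. Let $\mu$ be $\pi^{2M}$ conditioned on $B$. This law is exchangeable, so $\mathbb E_\mu f\le0$ on any $d$ distinct slots. We will use the superadditivity of KL divergence over disjoint sets of coordinates when the reference measure is a product.

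**Step 1: Pinning.** For $0\le t<2M$, let
$$e_t=\mathbb E_\mu\,\mathrm{KL}\big(\mu(Y_{t+1}\in\cdot\mid Y_1,\dots,Y_t)\,\big\|\,\pi\big).$$
These numbers are nonnegative and sum to $\tau$. They are nondecreasing, by exchangeability and the convexity of KL divergence. Hence $e_M\le\tau/M$, and some $t\in\{0,d,\dots,M-d\}$ satisfies $d(e_{t+d}-e_t)\le\tau/\lambda^2$.

Fix this $t$ and let $H=(Y_1,\dots,Y_t)$. From now on, $H$ is distributed according to $\mu$. Let $\mu_H$ be the conditional law of the next $M$ slots, which is again exchangeable. Let $Q_H$ be its one-slot marginal, and let $T_H$ be the KL divergence of its $d$-slot marginal from $Q_H^d$. By the chain rule,
$$\mathbb ET_H=\sum_{i=0}^{d-1}e_{t+i}-de_t\le\tau/\lambda^2.$$

Define $\Theta_H=\Phi(Q_H)+k\sqrt{2T_H}$. Pinsker's inequality gives $\Phi(Q_H)\le k\,\mathbb E_{\mu_H}f+k\sqrt{2T_H}$. Averaging over $H$, we obtain
$$\mathbb E\Theta_H\le\frac{2k\sqrt{2\tau}}\lambda\le\frac{2\sqrt2R}{C_0}<\frac R4.\tag{6}$$

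**Step 2: Density bounds.** Let $\tau_H=-\ln\pi^{2M}(B\mid H)$. The density of $\mu_H$ with respect to $\pi^M$ is at most $e^{\tau_H}$. Superadditivity gives
$$N\cdot\mathrm{KL}(Q_H\|\pi)\le x_H:=k\tau_H/\lambda\le R\tau_H/L.$$
The density of $H$ with respect to $\pi^t$ is $e^{-\zeta}$, where $\zeta=\tau_H-\tau$. Therefore
$$\mu(\zeta>u)\le e^{-u}\qquad(u\ge0).\tag{7}$$
In particular, $\mathbb E\tau_H\le\tau_0+1$ and $\mathbb Ex_H\le5\ell/L$.

**Step 3: Filling the FA partitions.** We show that
$$x_H\le\ell/16\quad\Longrightarrow\quad\Theta_H\ge R/2.\tag{8}$$
Take $J=\lceil k/\lambda\rceil\le2k/\lambda$ independent draws from $\mu_H$. Use the first $N$ of their $JM$ slots as the partitions of the original FA ensemble. This law has density at most $e^{J\tau_H}\le e^{2x_H}\le e^{\ell/8}$. By Lemma 1, its expected margin is at least $R/2$.

Consider a classifier that receives $d_1,\dots,d_J$ slots from the respective draws, where $\sum_id_i=d$. The divergence of its input from $Q_H^d$ is the sum of the divergences of the $d_i$-slot marginals of $\mu_H$ from $Q_H^{d_i}$. By exchangeability and superadditivity, this sum is at most $T_H$. By Pinsker's inequality, its expected vote is at most $\mathbb E_{Q_H^d}f+\sqrt{2T_H}$. The expected margin is therefore at most $\Theta_H$, which proves (8).

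**Step 4: Contradiction.** If $r\ge\ell$, then (3) and Step 2 give
$$\mathbb E\Theta_H\ge r/2-6000r/L\ge r/4>R/4,$$
contradicting (6).

If $r<\ell$, then (3) gives $\Theta_H\ge-1200x_H\ge-1200R\tau_H/L$. When $x_H>\ell/16$, we have $\tau_H>L\tau_0/64$, and hence $\zeta\ge\tau_H/2>L/32$. Combining this with (8), for large $C_0$,
$$\Theta_H\ge R/2-R\,\zeta\,\mathbb 1[\zeta>L/32].$$
By (7),
$$\mathbb E\big[\zeta\,\mathbb 1[\zeta>L/32]\big]\le(1+L/32)e^{-L/32}\le1/4.$$
Thus $\mathbb E\Theta_H\ge R/4$, again contradicting (6). This proves the claim.

In every case, the learner and the number of partitions were chosen independently of $(P,y)$. This completes the proof of Theorem 1. $\square$

## Appendix B. Proof of Theorem 2

**Part 1.** Since $\ell\le R^2$, we have $2\le d\le2R$. Hence $N=16Rd\ge8d^2$, and also $N\ge\ell$. Choose a prime $p$ with $d<p\le2d$, and define the offsets
$$o_t=2pt+(t^2\bmod p),\qquad0\le t<d.$$
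Their nonzero differences are distinct integers (Erdős & Turán, 1941). These differences lie in $(-4d^2,4d^2)$, so they remain distinct and nonzero modulo $N$.

Send partition $j$ to the classifiers $j+o_t\bmod N$. This spreading function is balanced, and any two distinct partitions share at most one classifier. The base learner outputs the product of the labels of a matched pair if it sees one, and $+1$ otherwise. That product equals $y$.

Fix a set $I$ of classifiers. For each $z$, consider the event that $D$ contains exactly one copy of $(z,0)$ and exactly one copy of $(z,1)$, and that these lie in two different partitions of a classifier in $I$. Since $n=m$, the number of copies of an input in a partition is Poisson with mean $1/(2N)$. The event therefore has probability
$$\frac{|I|\,d(d-1)}{4eN^2}\ge\frac{|I|}{8ek^2}.$$

These events are independent over the $400k^2$ values of $z$. Hence all classifiers in $I$ are wrong with probability at most $e^{-18|I|}$. A union bound shows that at least $N/4$ classifiers are wrong with probability at most $2^Ne^{-4.5N}\le e^{-N}\le\delta$. Otherwise $X>k/2>2R$, and (1) applies.

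**Part 2.** Suppose that DPA uses $K$ partitions. By (1), $K\ge R$. Let $u=n'/(2mK)$. A partition contains no matched pair with probability
$$q=\big(1-(1-e^{-u})^2\big)^m\ge e^{-mu^2}.$$
The inequality holds because $\ln(1-(1-e^{-u})^2)$ vanishes at $0$ and has derivative $-2(1-e^{-u})/(2-e^{-u})\ge-2u$. Put $\Lambda=n'^2/(4mR)$. Since $Kmu^2\le\Lambda$,
$$q^K\ge e^{-\Lambda}\qquad\text{and}\qquad K(1-q)\le\Lambda.$$

Draw $s_1,\dots,s_m,y$ independently and uniformly. Given that a partition has no matched pair, its labeled contents are independent of $y$. The base learner therefore has average error at least $q/2$. Fix signs for which its error is at least $q/2$.

For these signs, the variables $yv_i$ are independent. Each is stochastically dominated by a variable that is a fair sign with probability $q$ and is forced to be $+1$ otherwise. We bound the sum of these dominating variables in two ways.

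First, with probability $q^K$ none of them is forced, and their sum is then nonpositive with probability at least $1/2$. By (1), $\delta\ge e^{-\Lambda}/2$. Hence $\Lambda\ge\ell-\ln2\ge\ell/4$.

Second, their sum reaches $R$ only if the fair signs have a positive sum or at least $R$ variables are forced. By (1) and Markov's inequality, $1-\delta\le1/2+\Lambda/R$. Hence $\Lambda\ge R/4$.

Together these give $n'^2\ge mR\max\{R,\ell\}$. Since $n=m$ and $\sqrt m=320R$, we conclude that
$$n'\ge\frac n{320}\max\left\{1,\sqrt{\ell/R}\right\}.\qquad\square$$
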